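\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bd}{\mathbf d}
\newcommand{\bw}{\mathbf w}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\fm}{\mathfrak m}
\newcommand{\ff}{\mathfrak f}
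\newcommand{\tn}[1]{[\![#1]\!]}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Finite-dimensional long-time dynamics of a population\\
of spiking neurons with absolute refractoriness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firing-rate equations for noisy integrate-and-fire neurons are usually obtained by discarding all but a few eigenmodes of the Fokker-Planck operator. An absolute refractory period removes the usual justification for this step, because the gaps between consecutive decay rates then tend to zero. We prove that an exact rate equation of finite order nevertheless governs the long-time dynamics, for every positive refractory period and every strength and sign of the coupling.
We consider one population with a $C^1$ leak, constant noise intensity and a reflecting barrier below the reset. Its mean input is a polynomial in the firing rate and in finitely many synaptic variables with polynomial kinetics, with no fixed transmission delay.
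All solutions that respect a given bound at all times, past and future, satisfy one Lipschitz ordinary differential equation for the rate and the synaptic variables. The state of this equation determines the whole density in a bi-Lipschitz way, and on these solutions the hierarchy of spectral amplitudes closes after finitely many modes. For stable linear synaptic filters they attract every other solution.
The proof replaces the missing spectral gap with a weighted estimate whose weight is adapted to the history of the input.
\end{abstract}

\section{Introduction}

A large homogeneous population of integrate-and-fire neurons is described, in the diffusion approximation, by the density $p_t(v)$ of its membrane potentials \cite{Knight,Brunel,MDG}. The potential moves between a reflecting barrier $\alpha$ and a threshold $\theta$. A neuron that reaches $\theta$ fires, stays silent for an absolute refractory period $\tau_0$, and restarts from the reset potential $H$. With leak $A$, mean input $\mu(t)$ and noise intensity $D$, the density obeys the Fokker-Planck (FP) equation
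\begin{equation}\label{eq:FP}
\partial_tp_t=-\partial_v\mathcal Sp_t+\nu(t-\tau_0)\,\delta_H,\qquad
\mathcal Sp=[A(v)+\mu(t)]p-D\partial_vp,
\end{equation}
where the boundary conditions and the firing rate $\nu$ are
\begin{equation}\label{eq:BC}
p_t(\theta)=0,\qquad \mathcal Sp_t(\alpha)=0,\qquad \nu(t)=\mathcal Sp_t(\theta).
\end{equation}
Throughout we assume that $-\infty<\alpha<H<\theta$, that $A\in C^1([\alpha,\theta])$, that $D>0$ is constant, and that $\tau_0>0$.

Recurrent connections make the input depend on the firing rate. We allow any coupling of the form
\begin{equation}\label{eq:coupling}
\mu=\mathsf M(x,\nu),\qquad \dot x=\mathsf F(x,\nu),\qquad x\in\R^d,\quad d\ge0,
\end{equation}
with real polynomials $\mathsf M$ and $\mathsf F$. This includes instantaneous coupling $\mu=\mu_0+J\nu$ \cite{CCP}, saturating and depressing synapses, and all stable linear filters
\begin{equation}\label{eq:linear}
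\mu=\mu_0+\mathsf c\cdot x,\qquad \dot x=Bx+\mathsf b\,\nu,\qquad \sigma(B)\subset\{\re s<0\}.
\end{equation}
The last class describes mixtures of excitatory and inhibitory currents with different time constants, population-averaged adaptation, and Erlang-distributed transmission delays.

\subsection{Finite-dimensional reductions of the dynamics}

A long-standing aim of the population density approach is to replace \eqref{eq:FP} by ordinary differential equations (ODEs). The standard route is to expand $p_t$ in eigenfunctions of the FP operator and keep the slowest ones \cite{Knight,MDG,Schaffer,Augustin,PGS}. In this way Mattia \cite{Mattia16} derived approximate equations of finite order for $\nu$ itself. Exact reductions are known for quadratic integrate-and-fire neurons with Lorentzian inputs and for close relatives, where they come from a special algebraic structure \cite{MPR,PCP,Cestnik}. Centre manifolds give exact reductions of neuronal FP equations near an equilibrium; see \cite{FV} for FitzHugh-Nagumo neurons.

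Falorsi, Vinci and Mattia \cite{FVM} brought the absolute refractory period into the spectral approach. They added the refractory history to the state, characterized the spectrum and the root functions of the resulting operator, and found that refractoriness can destabilize a coupled population and favour oscillations. Completeness of the root functions of fire-and-reset operators is treated in \cite{Thesis}. These results concern a fixed input or a neighbourhood of a stationary state. They leave open the question that motivates the method: do finitely many modes govern the nonlinear dynamics?

The classical way to obtain such a statement is an inertial manifold, whose construction asks for a large gap between consecutive decay rates \cite{FST,Zelik}. Refractoriness closes these gaps. The characteristic equation of \cite{FVM} has a branch of roots with
\begin{equation}\label{eq:branch}
\tau_0\lambda_N+(\theta-H)\sqrt{\lambda_N/D}\approx2\pi iN+\log\rho,\qquad
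\log\rho=\frac1{2D}\int_H^\theta(A+\mu)\,dv .
\end{equation}
Their real parts are only $O(N^{-1/2})$ apart, while a change of $\mu$ moves all of them by an amount of order one. In general a lack of gaps is a real obstruction: there are parabolic equations whose attractor has finite dimension and yet carries a flow that no Lipschitz ODE reproduces \cite{EKZ}. Romanov \cite{Romanov} showed that, for semilinear parabolic equations, a Lipschitz ODE exists exactly when the flow on the attractor is Lipschitz backward in time. This property has been verified without the gap condition for some classes of parabolic equations \cite{Romanov,KZ,Kostianko}. We know of no such result for a population with an absolute refractory period.

In this work we prove the backward Lipschitz property for \eqref{eq:FP}--\eqref{eq:coupling}, with no smallness assumption on $\tau_0$ or on the coupling. It follows that the solutions with $\nu+|x|\le R$ on the whole time axis satisfy an exact equation
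\[
\nu^{(m)}=f(x,\nu,\dot\nu,\dots,\nu^{(m-1)}),
\]
where the order $m$ and the Lipschitz function $f$ depend on the model and on $R$. Section~\ref{sec:setting} states the results. Section~\ref{sec:reg} shows that these solutions are analytic in time and that, under \eqref{eq:linear}, they attract all others. Section~\ref{sec:barrier} contains the main estimate, and Section~\ref{sec:ode} derives the reduced equations from it.

\section{The coupled population in the augmented state space}\label{sec:setting}

After an affine change of voltage we may take $\alpha=0$ and $D=1$. We write
\[
\tau=\tau_0,\qquad L=\theta-H,\qquad F(t,v)=A(v)+\mu(t).
\]
As in \cite{FVM}, the refractory neurons have density $p^r_t(r)=\nu(t-r)$, $0<r<\tau$. The state of the coupled system is
\[
\bz(t)=(p_t,p^r_t,x(t))\in\X:=L^1(0,\theta)\times L^1(0,\tau)\times\CC^d .
\]
We also use the space $\Y:=\{p\in W^{1,2}(0,\theta):p(\theta)=0\}\times\CC\times\CC^d$.

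\begin{definition}
A \emph{solution} on $\R$ or on $[0,\infty)$ is a real continuous function $\by=(p,\nu,x)$ with values in $\Y$ that satisfies \eqref{eq:coupling}, $p\ge0$, $\nu\ge0$, $\int p_t+\int p_t^r=1$, and
\begin{equation}\label{eq:weak}
\frac d{dt}\int_0^\theta\psi p_t=\int_0^\theta\psi'\,(Fp_t-\partial_vp_t)+\psi(H)\nu(t-\tau)-\psi(\theta)\nu(t)
\end{equation}
for all $\psi\in W^{1,2}(0,\theta)$. On the half-line, $\nu\in L^1(-\tau,0)$ is part of the data. We denote by $\cE_R$ the set of solutions on $\R$ with $\nu(t)+|x(t)|\le R$ for all $t$, and by $\cA_R\subset\X$ the set of their states.
\end{definition}

Equation \eqref{eq:weak} is the weak form of \eqref{eq:FP}--\eqref{eq:BC}. The set $\cE_R$ contains all stationary states, limit cycles, connecting orbits and irregular motions that respect the bound $R$, whether stable or not.

To define spectral amplitudes, fix any constant reference input $\mu_*$. Let $\cT$ be the generator of the evolution of $(p,p^r)$ in $L^1\times L^1$ at that input. By \cite[Theorems 2.3 and 3.3]{FVM} its spectrum is discrete and its adjoint is
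\begin{equation}\label{eq:adjoint}
\cT^*(\psi,\psi^r)=\big(\psi''+(A+\mu_*)\psi',\,(\psi^r)'\big),\qquad
\psi'(0)=0,\quad \psi(\theta)=\psi^r(0),\quad \psi(H)=\psi^r(\tau).
\end{equation}
Choose a basis $(\psi_k,\psi_k^r)$ of each generalized eigenspace of $\cT^*$. The amplitudes are $a_k(t)=\int\psi_kp_t+\int\psi_k^rp_t^r$.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:FP}--\eqref{eq:coupling} under the standing assumptions, and let $R>0$. The elements of $\cE_R$ are real analytic in time, and the following hold.
\begin{enumerate}
\item There are $C,\lambda>0$ such that any two elements of $\cE_R$ satisfy
\begin{equation}\label{eq:flow}
\|\bz_1(t)-\bz_2(t)\|_\X\le Ce^{\lambda|t|}\|\bz_1(0)-\bz_2(0)\|_\X\qquad\text{for all }t\in\R.
\end{equation}
\item There are $m\ge1$ and a globally Lipschitz $f:\R^{d+m}\to\R$ such that every element of $\cE_R$ satisfies
\begin{equation}\label{eq:rate}
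\nu^{(m)}=f(x,\nu,\dot\nu,\dots,\nu^{(m-1)}),\qquad \dot x=\mathsf F(x,\nu).
\end{equation}
The map $\bz(0)\mapsto(x,\nu,\dots,\nu^{(m-1)})(0)$ is a bi-Lipschitz embedding of $\cA_R$ in $\R^{d+m}$.
\item Let $\mathbf a$ be the finite vector of amplitudes whose eigenvalues lie in a sufficiently large disc, and let $\mathsf T$ be the corresponding matrix of $\cT$. Then $\bz\mapsto(\mathbf a,x)$ is bi-Lipschitz on $\cA_R$. There are globally Lipschitz $\mathbf h,h_0$ such that every element of $\cE_R$ satisfies
\begin{equation}\label{eq:modal}
\dot{\mathbf a}=\mathsf T\mathbf a+\mathbf h(\mathbf a,x),\qquad \nu=h_0(\mathbf a,x),\qquad\dot x=\mathsf F(x,\nu).
\end{equation}
\end{enumerate}
\end{theorem}

For linear synapses the refractory period itself provides the bound $R$.

\begin{theorem}\label{thm:attractor}
Assume \eqref{eq:linear}, with $\mu_0,\mathsf b,\mathsf c$ arbitrary. There is $R$ such that $\cA_R$ is compact and every solution $\by$ on $[0,\infty)$ satisfies, for each $T>0$,
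\[
\lim_{t\to\infty}\ \inf_{\tilde\by\in\cE_R}\ \sup_{t\le t'\le t+T}\|\by(t')-\tilde\by(t')\|_\Y=0 .
\]
In particular, the limiting motions of all solutions obey one and the same equation \eqref{eq:rate}.
\end{theorem}

\begin{remark}
Parameters of the coupling can be included in $x$ as variables with zero derivative, and sinusoidal drives as harmonic oscillators. Theorem~\ref{thm:main} therefore covers such drives, and it gives a single equation for a whole bounded range of external currents and coupling strengths.
\end{remark}

\section{Regularity of the long-time dynamics}\label{sec:reg}

\subsection{Smoothing}

Let $E(t)$ be the heat semigroup on $(0,\theta)$, reflecting at $0$ and absorbing at $\theta$. Let $\mathsf e(t)h=-\partial_vE(t)h(\theta)$ be its outgoing flux, and let $\mathbb S=L^2(0,\theta)\oplus\CC\delta_0\oplus\CC\delta_H$. The method of images for $t\le1$ and the eigenfunction expansion for $t\ge1$ give
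\begin{equation}\label{eq:heat}
\begin{gathered}
\|E(t)h\|_{W^{1,2}}+|\mathsf e(t)h|\le Ct^{-3/4}\|h\|_{\mathbb S},\\
t^{3/4}\|E(t)h\|_{W^{1,2}}+t|\mathsf e(t)h|+\int_0^\infty|\mathsf e(r)h|\,dr\le C\|h\|_{L^1}.
\end{gathered}
\end{equation}
The bound on the integral holds because $\mathsf e(\cdot)\delta_v$ is a first-passage density. Testing \eqref{eq:weak} with the eigenfunctions of $E$ and with $\psi=1$, we obtain for $t>t_0$
\begin{equation}\label{eq:duhamel}
(p_t,\nu(t))=(E,\mathsf e)(t-t_0)\,p_{t_0}+\int_{t_0}^t(E,\mathsf e)(t-r)\,\Sigma(r)\,dr,
\end{equation}
with source $\Sigma(t)=-\partial_v(Fp_t)-F(t,0)p_t(0)\delta_0+\nu(t-\tau)\delta_H\in\mathbb S$.

For a $\Y$-valued function $\bd=(q,n,\xi)$ we denote the norm of its state at time $t$ by
\[
|\bd|_t=\|q_t\|_{L^1}+\|n\|_{L^1(t-\tau,t)}+|\xi(t)| .
\]

\begin{lemma}\label{lem:smooth}
Let $\bd$ be continuous on $[0,\infty)$, with $n\in L^1(-\tau,0)$. Suppose that $(q,n)$ satisfies \eqref{eq:duhamel} with some source $\Sigma$, and that
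\[
\|\Sigma(t)\|_{\mathbb S}+|\dot\xi(t)|\le C_0\big(\|\bd(t)\|_\Y+|n(t-\tau)|\big).
\]
Then $\|\bd(t)\|_\Y\le Ce^{\lambda_0t}|\bd|_0$ for $t\ge T_0:=4(\tau+2)$, where $C,\lambda_0$ depend only on $C_0,H,\theta,\tau$.
\end{lemma}

\begin{proof}
Let $I_T=\int_0^Te^{-\lambda_0t}\|\bd(t)\|_\Y\,dt$ with $\lambda_0\ge1$. By \eqref{eq:heat}, \eqref{eq:duhamel} with $t_0=0$, and Young's inequality, $I_T\le C|\bd|_0+C\lambda_0^{-1/4}I_T$. For large $\lambda_0$ this gives $I_\infty\le C|\bd|_0$.

Now let $t\ge\tau+2$, and average \eqref{eq:duhamel} and $\xi(t)=\xi(t_0)+\int_{t_0}^t\dot\xi$ over $t_0\in[t-2,t-1]$. We get $\|\bd(t)\|_\Y\le(k*\|\bd\|_\Y)(t)$, where $k=k_0+k_0(\cdot-\tau)$ and $k_0(r)=Cr^{-3/4}1_{(0,2)}(r)$. The fourfold convolution of $k$ is bounded and supported in $[0,T_0]$. Hence $\|\bd(t)\|_\Y\le C\int_{t-T_0}^t\|\bd\|_\Y$ for $t\ge T_0$.
\end{proof}

When $\mu$ is bounded, the lemma applies to $\bd=(p,\nu,0)$, whose state has norm one at every time. Thus $\cE_R$ is uniformly bounded in $\Y$. With this bound, the lemma also applies to the difference of two elements of $\cE_R$.

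\subsection{Analyticity in time}

Write $S_b=\{z\in\CC:|\im z|<b\}$. The next lemma is an analogue of Nussbaum's theorem for delay equations \cite{Nussbaum}.

\begin{lemma}\label{lem:analytic}
For each $\lambda\ge0$ there are $b,C>0$ such that every $\by\in\cE_R$ extends holomorphically to $S_b$ with $\|\by(z)\|_\Y\le C$. The difference $\bd$ of two elements of $\cE_R$ satisfies
\begin{equation}\label{eq:strip}
\sup_{z\in S_b}e^{-\lambda|\re z|}\|\bd(z)\|_\Y\le C\sup_{t\in\R}e^{-\lambda|t|}\|\bd(t)\|_\Y .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma=\lambda+1$. Applying Duhamel's formula to $e^{\sigma t}\by$ and letting $t_0\to-\infty$ gives
\begin{equation}\label{eq:fixed}
\by=\cG*\cN(\by),\qquad
\cG(r)=1_{r>0}\,e^{-\sigma r}\big[(E,\mathsf e)(r)\oplus\mathrm{Id}\big],\qquad
\cN(\by)=(\Sigma+\sigma p,\ \mathsf F+\sigma x).
\end{equation}
Here $\cN(\by)(t)\in\mathbb S\times\CC^d$ is a polynomial in $\by(t)$ and $\nu(t-\tau)$. The kernel $\cG$ is norm continuous for $r>0$, and $\int e^{\lambda|r|}\|\cG(r)\|\,dr<\infty$.

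Let $M_0$ bound $\cE_R$ in $\Y$. Let $M_1$ bound $\cN$ on functions of size at most $M_0+3$, together with its Lipschitz constants there for the supremum norms with weights $1$ and $e^{-\lambda|t|}$. Split $\cG=\cG_1+\cG_2$, where $\cG_1$ is the convolution of $\cG$ with a Gaussian so narrow that $M_1\int e^{\lambda|r|}\|\cG_2(r)\|\,dr\le\frac12$.

The function $\mathbf g=\cG_1*\cN(\by)$ is entire and is bounded on $S_1$ uniformly in $\by$. On $\R$ it is bounded by $M_0+\frac12$, so it is bounded by $M_0+2$ on a strip $S_b$ independent of $\by$. The map $\mathbf u\mapsto\mathbf g+\cG_2*\cN(\mathbf u)$ is a contraction of the ball of radius $M_0+3$, both among continuous functions on $\R$ and among holomorphic functions on $S_b$. Its holomorphic fixed point therefore restricts to $\by$.

Finally, subtract the fixed point equations of two solutions on a horizontal line. In the weighted norm, $\mathbf g_1-\mathbf g_2$ is bounded by the right side of \eqref{eq:strip}, and the term containing $\cG_2$ is at most half the norm of $\bd$.
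\end{proof}

In particular $\partial_tp$ is bounded in $W^{1,2}$ on a smaller strip, and \eqref{eq:weak} can be written there as
\begin{equation}\label{eq:flux}
Fp-\partial_vp=\nu(t)-\nu(t-\tau)1_{v<H}+\int_v^\theta\partial_tp\,dv' .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:attractor}]
Since the mass is one, $\int_{t-\tau}^t\nu\le1$. By \eqref{eq:linear}, $x$ and $\mu$ are then eventually bounded by a constant independent of the solution. Lemma~\ref{lem:smooth} gives such a bound for $\|\by(t)\|_\Y$ on some half-line $t\ge t_1$, and this fixes $R$. As in \eqref{eq:fixed},
\[
\by=\cG*\big(1_{[t_1,\infty)}\cN(\by)\big)+o(1)\qquad(t\to\infty).
\]
The kernel $\cG$ is Bochner integrable and its values are compact operators. Hence the convolution is uniformly continuous and has relatively compact range. By the Arzel\`a-Ascoli theorem, any sequence $\by(t_k+\cdot)$ with $t_k\to\infty$ has a subsequence that converges locally uniformly in $\Y$, and the limit lies in $\cE_R$. The same argument applied to \eqref{eq:fixed} shows that $\cE_R$, and hence $\cA_R$, is compact.
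\end{proof}

\section{A weighted estimate without spectral gap}\label{sec:barrier}

\subsection{The equation for a difference}

Let $\by_1,\by_2\in\cE_R$, and put $\bd=(q,n,\xi)=\by_1-\by_2$ and $\eta=\mu_1-\mu_2$. We remove the drift by the Liouville transformation, as is done for other equations in \cite{Vuk,KZ}:
\[
w=e^Uq,\qquad U(t,v)=\frac12\int_v^\theta F_1(t,v')\,dv',\qquad\rho(t)=e^{U(t,H)} .
\]
Let $\fm=dv+\delta_0$. Testing \eqref{eq:weak} with $e^U\psi$ shows that $\bw=(w,n,\xi)$ solves, with $f_1=0$ and $f_2=0$, the system
\begin{equation}\label{eq:lin}
\begin{gathered}
\partial_tw=\partial_v^2w+(Vw+g\eta)\,\fm+\rho\,n(\cdot-\tau)\,\delta_H+f_1\,(\fm+\delta_H),\\
\dot\xi=B\xi+\mathsf bn+f_2,\qquad \eta=Jn+\mathsf c\cdot\xi .
\end{gathered}
\end{equation}
As in \eqref{eq:weak}, $\partial_v^2w$ stands for the functional $\psi\mapsto-\int\psi'\partial_vw-\psi(\theta)n$, and $w(t,\theta)=0$. The coefficients $J,\mathsf c,B,\mathsf b$ now depend on time: they are the partial derivatives of $\mathsf M$ and $\mathsf F$ averaged over the segment between the two solutions. Moreover
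\begin{align*}
V&=\partial_tU-\tfrac14F_1^2-\tfrac12A',&g&=-e^U\partial_vp_2&&\text{for }v>0,\\
V&=-\tfrac12F_1,&g&=-e^Up_2&&\text{at }v=0 .
\end{align*}
By Lemma~\ref{lem:analytic} and \eqref{eq:flux}, the following holds with $a,M>0$ independent of the two solutions.
\begin{itemize}
\item[(A)] The functions $V(\cdot,v)$, $g(\cdot,v)$, $\log\rho$, $J$, $\mathsf c$, $B$, $\mathsf b$ are holomorphic and bounded by $M$ on $S_{8a}$, and real on $\R$. Moreover $|g(t,v)-g(t,\theta)|\le M(\theta-v)$.
\end{itemize}

In this section $\|\cdot\|$ is the norm of $L^2(\R)$ in the time variable, or the corresponding operator norm. For a positive function $\beta$ of the frequency $\omega$ we put
\[
\|h\|_\beta=\|\beta\widehat h\|,\qquad
\tn\bw_\beta=\sup_v\|w(\cdot,v)\|_\beta+\|n\|_\beta+\|\xi\|_\beta,\qquad
\tn{(f_1,f_2)}=\sup_v\|f_1(\cdot,v)\|+\|f_2\|,
\]
where $\widehat h$ is the unitary Fourier transform. The index is omitted when $\beta=1$.

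\begin{theorem}\label{thm:barrier}
Assume \textup{(A)}. There are $\Lambda,C_*>0$ depending only on $a,M,H,\theta,\tau,d$, and a real function $\Phi$ depending on the coefficients, with $\Phi(0)=0$ and $\Lambda/2\le\Phi'\le2\Lambda$, such that
\[
\tn{e^\Phi\bw}\le C_*\tn{e^\Phi(f_1,f_2)}
\]
for every real solution of \eqref{eq:lin} with $e^\Phi\bw\in L^2(\R;\Y)$.
\end{theorem}

The idea is as follows. One passage through the refractory state and back to threshold multiplies a signal $e^{st}$ by roughly $\rho\,e^{-\tau s-L\sqrt s}$. On a line $\re s=-\Lambda$ far to the left, this gain has modulus near one only around two frequencies $\pm\omega_0$, so an almost free solution must concentrate there. Near $\omega_0$ the passage acts as a delay by a \emph{complex} time $\zeta$, followed by a multiplication. Because $\zeta$ is not real, the multiplier can be removed by a change of unknown, however large it is. This step is modelled on the similarity principle for the equation $\bar\partial u=hu$ \cite{Vekua}.

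The proof uses a large parameter $K$. For the rest of the section $c$, $C$, $\asymp$ and $O(\cdot)$ refer to constants that depend only on $a,M,H,\theta,\tau,d$. We need two lemmas on holomorphic functions, proved in Appendix~\ref{app:strip}.

\begin{lemma}\label{lem:mult}
Let $h$ be holomorphic on $S_{3a}$ with $|h|\le1$. If $\log\beta$ is $2a$-Lipschitz, then $\|hu\|_\beta\le C\|u\|_\beta$. If $\Theta$ is a Fourier multiplier with a bounded $1$-Lipschitz symbol, then $\|[\Theta,h]\|\le C$.
\end{lemma}

\begin{lemma}\label{lem:cohom}
Let $0<b'<b$, and let $\zeta=\tau+O(K^{-1})$ with $-\im\zeta\asymp K^{-1}$ and $K$ large. Let $r$ be holomorphic on $S_b$ with $|r|\le1$. Then the equation $\phi(z)-\phi(z-\zeta)=r(z)$ has a holomorphic solution $\phi=\phi^{\rm s}+\phi^{\rm f}$ on $S_{b'}$ whose slow and fast parts satisfy
\[
\phi^{\rm s}(0)=0,\qquad|(\phi^{\rm s})'|\le C,\qquad|\phi^{\rm f}|+|(\phi^{\rm f})'|\le CK .
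\]
Here $C$ may also depend on $b$ and $b'$.
\end{lemma}

\subsection{Choice of the weight}

For a large integer $N$ let $K=\sqrt{(2N+1)\pi/\tau}$, and let $\kappa_0$ be the root with positive real part of
\begin{equation}\label{eq:kappa}
\tau\kappa_0^2+L\kappa_0=(2N+1)\pi i .
\end{equation}
Then $\kappa_0=Ke^{i\pi/4}-L/(2\tau)+O(K^{-1})$. We set
\[
s_0=\kappa_0^2=-\Lambda+i\omega_0,\qquad\gamma_0=\re\kappa_0,\qquad\epsilon=\frac L{2\kappa_0},\qquad\zeta=\tau+\epsilon .
\]
Thus $\Lambda\tau=L\gamma_0\asymp K$ and $\omega_0\asymp K^2$, and $\zeta$ is as in Lemma~\ref{lem:cohom}. We only use values of $N$ for which
\begin{equation}\label{eq:cos}
|\cos(H\sqrt\Lambda)|\ge\tfrac14,\qquad|\cos(\theta\sqrt\Lambda)|\ge\tfrac14 .
\end{equation}
There are infinitely many of them. Indeed, the sets $\{k>0:|\cos Hk|<\frac12\}$ and $\{k>0:|\cos\theta k|<\frac12\}$ each have density $\frac13$, while $\sqrt\Lambda$ tends to infinity with $N$ in steps that tend to zero.

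Let $\phi_1$ be given on $S_{6a}$ by Lemma~\ref{lem:cohom} for the right-hand side $r_1(z)=\log\rho(z-\epsilon)$. Let $\phi_2$ be given on $S_{5a}$ by the same lemma for
\begin{equation}\label{eq:r2}
r_2=\frac{V_*}{2\kappa_0}+\frac{Jg(\cdot,\theta)}{\kappa_0}+\frac{L(\phi_1')^2}{8\kappa_0^3}=O(K^{-1}),\qquad V_*=\int_H^\theta V(\cdot,v)\,dv .
\end{equation}
Put $\phi=\phi_1+\phi_2$ and $\phi^{\rm s}=\phi_1^{\rm s}+\phi_2^{\rm s}$. Let $\phi_0(z)=\frac12\big(\phi^{\rm s}(z)+\overline{\phi^{\rm s}(\bar z)}\big)$, which equals $\re\phi^{\rm s}$ on $\R$. On $S_{4a}$ we have
\begin{equation}\label{eq:phi}
\begin{gathered}
\phi(z)-\phi(z-\zeta)=r_1(z)+r_2(z),\\
\phi'=O(K),\qquad\phi_2'=O(1),\qquad\phi_0'=O(1),\qquad\re(\phi-\phi_0)=O(K).
\end{gathered}
\end{equation}
The weight in Theorem~\ref{thm:barrier} is $\Phi(t)=\Lambda t-\phi_0(t)$.

\subsection{Localization in frequency}

Let $\check\bw=(\check w,\check n,\check\xi)=e^\Phi\bw$, $\check\eta=e^\Phi\eta$ and $\ff=\tn{e^\Phi(f_1,f_2)}$. Then
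\begin{equation}\label{eq:check}
\begin{gathered}
(\partial_t-\Lambda)\check w-\partial_v^2\check w=(\check V\check w+g\check\eta)\fm+j\delta_H+e^\Phi f_1(\fm+\delta_H)=:\Sigma,\\
(\partial_t-\Lambda)\check\xi=(B-\phi_0')\check\xi+\mathsf b\check n+e^\Phi f_2,\qquad
j=e^{\Lambda\tau}\check\rho\,\check n(\cdot-\tau).
\end{gathered}
\end{equation}
Here $\check V=V-\phi_0'1_{v>0}$ and $\check\rho=\rho\,e^{\phi_0(\cdot-\tau)-\phi_0}$. The functions $\check V$, $\check\rho$ and $1/\check\rho$ are $O(1)$ on $S_{3a}$.

Let $\kappa(\omega)=\sqrt{-\Lambda+i\omega}$, with $\gamma=\re\kappa\ge0$. Taking Fourier transforms in time gives
\begin{equation}\label{eq:green}
\check w(v)=\int G(v,v')\,\Sigma(dv'),\qquad\check n=\int P(v)\,\Sigma(dv),
\end{equation}
where $G$ and $P$ are the Fourier multipliers
\begin{equation}\label{eq:GP}
G(v,v')=\frac{e^{-\kappa|v-v'|}(1+e^{-2\kappa(v\wedge v')})(1-e^{-2\kappa(\theta-v\vee v')})}{2\kappa(1+e^{-2\kappa\theta})},\qquad
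P(v)=e^{-\kappa(\theta-v)}\frac{1+e^{-2\kappa v}}{1+e^{-2\kappa\theta}} .
\end{equation}
Both $|1+e^{-2\kappa H}|$ and $|1+e^{-2\kappa\theta}|$ are bounded below. This is clear if $\gamma\ge1$. If $\gamma\le1$ it follows from \eqref{eq:cos}, since $|\im\kappa|=\sqrt{\Lambda+\gamma^2}=\sqrt\Lambda+o(1)$. As $|\kappa|\ge\sqrt\Lambda$, we obtain
\begin{equation}\label{eq:GPbounds}
|G(v,v')|\le CK^{-1/2}e^{-\gamma|v-v'|},\qquad|P(v)|\le Ce^{-\gamma(\theta-v)},\qquad|P(H)|\asymp e^{-\gamma L}.
\end{equation}
Define
\[
\ell(\omega)=L(\gamma_0-\gamma(\omega)),\qquad
\Omega_\pm(\omega)=\min\big(|\omega\mp\omega_0|,\tfrac12\omega_0\big),\qquad\Omega=\min(\Omega_+,\Omega_-).
\]
The function $\gamma$ is even and increases with $|\omega|$. Its derivative satisfies $|\gamma'|=|\im\kappa|/(2|\kappa|^2)$, which is $O(K^{-1/2})$ everywhere and $\asymp K^{-1}$ on $[\omega_0/2,3\omega_0/2]$. Therefore $\ell$ has the sign of $\omega_0-|\omega|$, and
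\begin{equation}\label{eq:ell}
|\ell|\ge c\,\Omega/K .
\end{equation}

\begin{lemma}\label{lem:local}
For large $K$, either $\tn{\check\bw}\le e^{CK^2}\ff$, or
\begin{equation}\label{eq:alt}
\check n\ne0,\qquad\ff\le e^{-a\omega_0}\|\check n\|,\qquad\tn{\check\bw}_{e^{a\Omega}}\le e^{CK}\|\check n\| .
\end{equation}
\end{lemma}

\begin{proof}
Call $\beta$ admissible if $\log\beta$ is $a$-Lipschitz and $1\le\beta\le e^{a\omega_0/2}$. Put $\ff'=e^{a\omega_0/2}\ff$. For large $K$, Lemma~\ref{lem:mult} applies to all weights $\beta e^{r\gamma}$ with $\beta$ admissible and $|r|\le\theta$. Since $|i\omega-\Lambda|\ge\Lambda$, the equation for $\check\xi$ gives
\begin{equation}\label{eq:eta}
\|\check\xi\|_\beta+\|\check\eta\|_\beta\le C(\|\check n\|_\beta+\ff').
\end{equation}
Let $\beta_v=\beta e^{\gamma(|v-H|-L)}$. By \eqref{eq:GPbounds} and the triangle inequality,
\[
\beta_v|G(v,v')|\le CK^{-1/2}\beta_{v'},\qquad\beta|P(v)|\le C\beta_v,\qquad\beta|P(H)|\asymp\beta_H .
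\]
Hence the map $w\mapsto\int G\check Vw\,d\fm$ has norm $O(K^{-1/2})$, both for $\sup_v\|w(v)\|_{\beta_v}$ and for $\sup_v\|w(v)\|_\beta$. We solve \eqref{eq:green} by the Neumann series of this map and split $(\check w,\check n)=(w^{I},n^{I})+(w^{II},n^{II})$. The first part is generated by $j$, and the second by $g\check\eta$ and $f_1$.

For the first part, $\sup_v\|w^I(v)\|_{\beta_v}\le CK^{-1/2}\|j\|_{\beta_H}$. So $\|n^I-P(H)j\|_\beta\le CK^{-1/2}\|j\|_{\beta_H}$, and therefore
\begin{equation}\label{eq:nI}
\|n^I\|_\beta\asymp\|j\|_{\beta_H}\asymp e^{\Lambda\tau}\|\check n\|_{\beta_H}=\|\check n\|_{\beta e^\ell}.
\end{equation}
For the second part, $\sup_v\|w^{II}(v)\|_\beta\le CK^{-1/2}(\|\check n\|_\beta+\ff')$ by \eqref{eq:eta}. The equation for $\check\xi$ also gives the sharper bound $\|\check\xi\|_\beta\le CK^{-1}(\|\check n\|_\beta+\ff')$. For the remaining source $gJ\check n$, we distinguish $\gamma\ge\gamma_0/2$ from $\gamma<\gamma_0/2$ and get
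\[
e^{-\gamma(\theta-v)}\le e^{-\gamma_0(\theta-v)/2}+e^{-L\gamma_0/2}e^\ell .
\]
Integrating over $v$, we conclude that
\begin{equation}\label{eq:nII}
\|n^{II}\|_\beta\le CK^{-1/2}\big(\|\check n\|_\beta+\|\check n\|_{\beta e^\ell}\big)+C\ff' .
\end{equation}
Since also $\sup_v\|w^I(v)\|_\beta\le C\|j\|_\beta$, we have
\begin{equation}\label{eq:all}
\tn{\check\bw}_\beta\le e^{CK}(\|\check n\|_\beta+\ff').
\end{equation}

If $\|\check n\|\le e^{a\omega_0}\ff$, then \eqref{eq:all} with $\beta=1$ gives the first alternative. Otherwise $\ff'\le e^{-a\omega_0/2}\|\check n\|_\beta$, and \eqref{eq:nI} and \eqref{eq:nII} yield
\begin{equation}\label{eq:equiv}
\|\check n\|_{\beta e^\ell}\asymp\|\check n\|_\beta\qquad\text{for every admissible }\beta .
\end{equation}
By \eqref{eq:ell} there is an integer $k\le CK$ such that $\ell_1:=a\Omega/k\le|\ell|$. For an integer $0\le l<k$ let $\beta=e^{l\ell_1}$ and $\beta^\sharp=\beta\exp(\ell_11_{|\omega|>\omega_0})$. Both are admissible, and
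\[
\beta e^{\ell_1}\le\beta e^\ell+\beta^\sharp,\qquad\beta^\sharp e^\ell\le\beta+\beta e^\ell .
\]
Using \eqref{eq:equiv} for $\beta$ and $\beta^\sharp$ gives $\|\check n\|_{\beta e^{\ell_1}}\le C\|\check n\|_\beta$. After $k$ steps, $\|\check n\|_{e^{a\Omega}}\le C^k\|\check n\|$. Together with \eqref{eq:all}, this proves \eqref{eq:alt}.
\end{proof}

\subsection{The equation near the critical frequency}

\begin{lemma}\label{lem:critical}
For large $K$, the alternative \eqref{eq:alt} does not occur.
\end{lemma}

\begin{proof}
Suppose that it does.

\emph{Step 1: change of unknown.} Let $\Pi$ be the projection onto the frequencies $|\omega-\omega_0|\le\omega_0/2$. On this interval $\Omega_+=\Omega$ and $\Omega_-=\omega_0/2$. Outside it, $\Omega_+=\omega_0/2$ and $\Omega_-=\Omega$. For $h$ as in Lemma~\ref{lem:mult}, we estimate $(1-\Pi)h\Pi$ with the weight $e^{a\Omega_+}$ and $\Pi h(1-\Pi)$ with the weight $e^{a\Omega_-}$. This gives
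\[
\|[\Pi,h]u\|\le Ce^{-a\omega_0/2}\|u\|_{e^{a\Omega}} .
\]
Hence $\Pi\check\bw$ solves \eqref{eq:check} with a forcing of size at most $e^{-cK^2}\|\check n\|$. Because $\check n$ is real, \eqref{eq:alt} also gives $\|\Pi\check n\|\ge\frac12\|\check n\|$. Define
\[
\tilde\bw=(\tilde w,u,\tilde\xi)=e^{-i\omega_0t+\phi_0-\phi}\,\Pi\check\bw,\qquad\tilde\eta=Ju+\mathsf c\cdot\tilde\xi,
\]
and normalize so that $\|u\|=1$. By \eqref{eq:phi}, the functions $e^{\pm(\phi_0-\phi)}$ are bounded by $e^{CK}$ on $S_{3a}$. Thus $\|\check n\|\le e^{CK}$, and Lemma~\ref{lem:mult} gives $\tn{\tilde\bw}_{e^{a|\omega|}}\le e^{CK}$. In particular $u$ is holomorphic on $S_a$. For $0\le\sigma\le1$ let
\[
Q_\sigma(t)=\rho(t-\sigma\epsilon)\,e^{\phi(t-\tau-\sigma\epsilon)-\phi(t)}\,u(t-\tau-\sigma\epsilon).
\]
By \eqref{eq:phi}, the factor in front of $u$ is $O(1)$ on $S_{3a}$, and
\begin{equation}\label{eq:Q}
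\partial_\sigma Q_\sigma=-\epsilon(\partial_t+\phi')Q_\sigma,\qquad Q_1=e^{-r_2}u(\cdot-\zeta).
\end{equation}
Equation \eqref{eq:kappa} implies $e^{-s_0\tau}=-e^{L\kappa_0}$. Therefore, up to a forcing $O(e^{-cK^2})$,
\begin{equation}\label{eq:tilde}
\begin{gathered}
(s_0+\partial_t+\phi')\tilde w-\partial_v^2\tilde w=(V\tilde w+g\tilde\eta)\fm-e^{L\kappa_0}Q_0\,\delta_H,\\
(s_0+\partial_t+\phi'-B)\tilde\xi=\mathsf bu,
\end{gathered}
\end{equation}
and $u$ is the flux of $\tilde w$ at $\theta$.

\emph{Step 2: a bounded time derivative.} Each of the functions $\tilde w(v)$, $\tilde\xi$, $u(\cdot-\sigma\epsilon)$, $Q_\sigma$ has norm at most $e^{CK}$ with the weight $e^{a|\omega|/2}$. We can thus fix $C_1$, independent of $K$, such that their parts with frequencies $|\omega|>C_1K$ are $O(e^{-K})$ in $W^{1,2}(\R)$. For $|\omega|\le C_1K$ a shift by $\sigma\epsilon$ is a bounded multiplier. Writing $\mathcal U=\|u\|_{W^{1,2}}\ge1$, we obtain
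\[
\|Q_\sigma\|+\|u(\cdot-\zeta)\|\le C,\qquad\|Q_1\|_{W^{1,2}}\le C\,\mathcal U .
\]
Let $\partial_*$ be the multiplier with symbol $i\max(-C_1K,\min(\omega,C_1K))$, and let $\cD=\partial_*+\phi'$. In \eqref{eq:Q} and \eqref{eq:tilde} we may replace $\partial_t+\phi'$ by $\cD$, at the cost of errors $O(e^{-K})$. Since $\|\cD\|\le CK$, it follows that
\begin{equation}\label{eq:transport}
e^{-\epsilon\cD}Q_0=Q_1+O(e^{-K}),\qquad\tilde\xi=O(K^{-2}),\qquad\tilde\eta=Ju+O(K^{-2}).
\end{equation}
The binomial series defines a square root of $s_0+\cD$,
\begin{equation}\label{eq:Gamma}
\Gamma=\kappa_0+\frac\cD{2\kappa_0}-\frac{\cD^2}{8\kappa_0^3}+O(K^{-2}).
\end{equation}
As $\Gamma-\kappa_0=O(1)$, we have $\Gamma^{-1}=\kappa_0^{-1}+O(K^{-2})$ and $\|e^{-r\Gamma}\|\le Ce^{-r\gamma_0}$ for $0\le r\le2\theta$. By Lemma~\ref{lem:mult}, $[\cD,V(\cdot,v)]=O(1)$, and so $[\Gamma,V(\cdot,v)]=O(K^{-1})$.

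The first equation in \eqref{eq:tilde} is now a boundary value problem in $v$ with bounded operator coefficients. Its solution is given by \eqref{eq:green} and \eqref{eq:GP} with $\Gamma$ in place of $\kappa$. From now on $G$ and $P$ denote these operators. They satisfy
\[
\|G(v,v')\|\le CK^{-1}e^{-\gamma_0|v-v'|},\qquad\|P(v)\|\le Ce^{-\gamma_0(\theta-v)} .
\]

\emph{Step 3: expansion of the flux.} As before, split $(\tilde w,u)=(w^I,u^I)+(w^{II},u^{II})$. The first part is generated by $-e^{L\kappa_0}Q_0\delta_H$, and the second by $g\tilde\eta$ and the errors.

We have $w^{II}=O(K^{-1})$ and $\int\|P\|\,d\fm=O(K^{-1})$. Also $\int\|P\|(\theta-v)\,d\fm=O(K^{-2})$ and $\int P\,d\fm=\kappa_0^{-1}+O(K^{-2})$. With (A) and \eqref{eq:transport}, this gives
\begin{equation}\label{eq:uII}
u^{II}=\kappa_0^{-1}Jg(\cdot,\theta)\,u+O(K^{-2}).
\end{equation}
For the first part, the Neumann series gives
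\[
\|w^I(v)+e^{L\kappa_0}G(v,H)Q_0\|\le CK^{-2}e^{\gamma_0(L-|v-H|)},
\]
and hence
\[
u^I=-e^{L\kappa_0}\Big(P(H)+\int P(v)V(\cdot,v)G(v,H)\,\fm(dv)\Big)Q_0+O(K^{-2}).
\]
Including the factor $e^{L\kappa_0}$, the integrand is $O(K^{-1}e^{-2\gamma_0(H-v)})$ for $v<H$, and so this range contributes $O(K^{-2})$. For $v>H$ the reflected term $e^{-2\Gamma(\theta-v)}$ in \eqref{eq:GP} also contributes $O(K^{-2})$. The other reflected terms are exponentially small, because $H>0$. Commuting $V$ with $e^{-(\theta-v)(\Gamma-\kappa_0)}$ costs a further $O(K^{-2})$. Therefore
\[
u^I=-\Big(1+\frac{V_*}{2\kappa_0}\Big)e^{-L(\Gamma-\kappa_0)}Q_0+O(K^{-2}).
\]
By \eqref{eq:Gamma} and \eqref{eq:transport},
\[
e^{-L(\Gamma-\kappa_0)}Q_0=\Big(1+\frac{L\cD^2}{8\kappa_0^3}\Big)Q_1+O(K^{-2}).
\]
Now $\cD^2=(\phi')^2+(2\phi'+\partial_*)\partial_*+[\partial_*,\phi']$. Lemma~\ref{lem:mult} and \eqref{eq:phi} thus give $\cD^2Q_1=(\phi_1')^2Q_1+O(K\,\mathcal U)$. We arrive at
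\begin{equation}\label{eq:uI}
u^I=-\Big(1+\frac{V_*}{2\kappa_0}+\frac{L(\phi_1')^2}{8\kappa_0^3}\Big)e^{-r_2}u(\cdot-\zeta)+O(K^{-2}\,\mathcal U).
\end{equation}

\emph{Step 4: conclusion.} Add \eqref{eq:uII} and \eqref{eq:uI}, and solve for $u$. By the choice \eqref{eq:r2} of $r_2$, all terms of order $K^{-1}$ cancel, and
\begin{equation}\label{eq:upper}
\|u+u(\cdot-\zeta)\|\le CK^{-2}\,\mathcal U .
\end{equation}
The left side has symbol $1+e^{-i\zeta\omega}$. Its modulus is at least $1$ for $|\omega|\le1/(2\tau)$. For $1/(2\tau)\le|\omega|\le C_1K$ it is at least $|1-e^{\omega\im\zeta}|\ge c|\omega|/K$. Hence
\[
\|u+u(\cdot-\zeta)\|\ge cK^{-1}\big(\mathcal U-Ce^{-K}\big).
\]
Since $1\le\mathcal U<\infty$, this contradicts \eqref{eq:upper} for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Fix $N$ satisfying \eqref{eq:cos}, so large that Lemmas~\ref{lem:local} and \ref{lem:critical} hold and $|\phi_0'|\le\Lambda/2$. This choice depends only on $a,M,H,\theta,\tau,d$. The first alternative of Lemma~\ref{lem:local} is then the required estimate.
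\end{proof}

\section{Exact reduced equations}\label{sec:ode}

We now prove Theorem~\ref{thm:main}. The passage from a backward Lipschitz bound to finitely many coordinates follows Romanov's idea \cite{Romanov}. Analyticity lets us take the derivatives of the firing rate as coordinates.

\subsection{The flow is Lipschitz in both directions of time}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Let $\bd$ and $\bw$ be as in Section~\ref{sec:barrier}. Let $\chi$ be a smooth function equal to $1$ for $t\le T_0+\tau$ and to $0$ for $t\ge T_0+\tau+1$. Since $\bw$ is bounded, $e^\Phi\chi\bw\in L^2(\R;\Y)$. The function $\chi\bw$ solves \eqref{eq:lin} with the forcing terms
\[
\chi'w\,dv+\rho\,[\chi-\chi(\cdot-\tau)]\,n(\cdot-\tau)\,\delta_H\qquad\text{and}\qquad\chi'\xi .
\]
These involve $\bd$ only at times in $[T_0,T_0+\tau+1]$, so by Lemma~\ref{lem:smooth} they are bounded by $C|\bd|_0$. Since $\Phi(t)\ge2\Lambda t$ for $t\le0$, Theorem~\ref{thm:barrier} gives
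\[
\int_{-\infty}^0e^{4\Lambda t}|\bd|_t^2\,dt\le C|\bd|_0^2 .
\]
For $t\le T_0$, apply Lemma~\ref{lem:smooth} with initial time $t'\in[t-T_0-1,t-T_0]$ and average over $t'$. For $t\ge T_0$, apply it with initial time $0$. With $\lambda=\max(2\Lambda,\lambda_0)$ we obtain $\|\bd(t)\|_\Y\le Ce^{\lambda|t|}|\bd|_0$ on $\R$, which implies \eqref{eq:flow}.
\end{proof}

By Lemma~\ref{lem:analytic} the last bound extends to a strip:
\begin{equation}\label{eq:key}
\|\bd(z)\|_\Y\le Ce^{\lambda|\re z|}\,|\bd|_0,\qquad z\in S_b .
\end{equation}

\subsection{An equation for the firing rate}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
We claim that, for some $m$ and $C$, all differences satisfy
\begin{equation}\label{eq:observe}
|\bd|_0\le C\Big(|\xi(0)|+\sum_{l<m}|n^{(l)}(0)|\Big).
\end{equation}
If not, there are differences $\bd_k$, rescaled so that $|\bd_k|_0=1$, with $|\xi_k(0)|+\sum_{l<k}|n_k^{(l)}(0)|\to0$. By \eqref{eq:key}, Cauchy's estimates and the compact embedding $W^{1,2}\subset C[0,\theta]$, a subsequence converges locally uniformly on $S_b$ in $C[0,\theta]\times\CC^{1+d}$. We may assume that the drifts $F_1$ converge too, to a limit $F$.

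The limit $(q,n,\xi)$ is holomorphic, and its state at time $0$ has norm one. All derivatives of $n$ vanish at $0$, so $n\equiv0$. Then $|\dot\xi|\le C|\xi|$ and $\xi(0)=0$, so $\xi\equiv0$. Thus $\|q(0,\cdot)\|_{L^1}=1$.

Subtract \eqref{eq:flux} for the two solutions, integrate from $\theta$, and pass to the limit. Since $n_k$ and $\eta_k$ tend to zero, we find
\[
q(z,v)=\int_v^\theta\exp\Big(-\int_v^{v'}F(z,\cdot)\Big)\int_{v'}^\theta\partial_zq(z,v'')\,dv''\,dv' .
\]
Iterate this identity $k$ times. At each step use Cauchy's estimate on a disc about $0$ whose radius, initially $b/2$, decreases by $b/(2k)$. This gives
\[
|q(0,v)|\le C\,(Ck)^k\,\frac{\theta^{2k}}{(2k)!}\longrightarrow0\qquad(k\to\infty),
\]
which is a contradiction. So \eqref{eq:observe} holds.

Conversely, \eqref{eq:key} gives $|n^{(l)}(0)|\le C|\bd|_0$ for $l\le m$. Hence $\bz(0)\mapsto(x,\nu,\dots,\nu^{(m-1)})(0)$ is bi-Lipschitz, and $\nu^{(m)}(0)$ is a Lipschitz function on its image. Let $f$ be a Lipschitz extension of that function to $\R^{d+m}$. As $\cE_R$ is invariant under time translations, \eqref{eq:rate} holds at all times.
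\end{proof}

\subsection{Closure of the spectral decomposition}

We need the following form of completeness. Completeness of root functions is obtained in \cite{Thesis} through Birkhoff regularity. Appendix~\ref{app:total} gives a direct proof of the statement used here.

\begin{lemma}\label{lem:total}
If all spectral amplitudes of $(p,p^r)\in L^1(0,\theta)\times L^1(0,\tau)$ vanish, then $(p,p^r)=0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 3]
Consider the unit vectors $(\bz_1-\bz_2)/\|\bz_1-\bz_2\|_\X$ with distinct $\bz_1,\bz_2\in\cA_R$. By \eqref{eq:key} they are bounded in $W^{1,2}\times C^1\times\CC^d$, so their closure is a compact subset of the unit sphere of $\X$. By Lemma~\ref{lem:total}, at each point of this set some amplitude or some component of $x$ is nonzero. By compactness finitely many of these functionals suffice, and the sum of their moduli has a positive minimum. Thus $\bz\mapsto(\mathbf a,x)$ is bi-Lipschitz on $\cA_R$ once the disc is large enough.

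From \eqref{eq:weak} and \eqref{eq:adjoint},
\[
\dot a_k=(\mathsf T\mathbf a)_k+(\mu-\mu_*)\int_0^\theta\psi_k'\,p_t\,dv .
\]
By \eqref{eq:key}, both $\nu$ and the last term are Lipschitz functions on $\cA_R$. They are therefore Lipschitz functions of $(\mathbf a,x)$, and extending them gives \eqref{eq:modal}.
\end{proof}

\section{Discussion}

We have shown that the bounded long-time motions of a noisy integrate-and-fire population with an absolute refractory period are solutions of an ODE. In this sense the expectation behind the spectral method \cite{Knight,MDG,Mattia16,FVM} is correct, far from equilibrium and at any coupling strength: finitely many modes determine all the others. The higher modes do not vanish, however. They are Lipschitz functions of the retained variables, and they enter \eqref{eq:modal} through $\mathbf h$ and $h_0$.

The reduction does not come from a wide separation of time scales, which \eqref{eq:branch} rules out for the high modes. It comes from the way the input acts on those modes. To the order that matters, it only multiplies the signal travelling from reset to threshold, and diffusion gives the travel time an imaginary part that allows the multiplier to be removed. The refractory period causes the difficulty, but for linear synapses it also provides the bound on the activity that makes the result global.

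The results have several limits. The order $m$ is obtained by compactness and may be large. The function $f$ is determined only on the image of $\cA_R$, and solutions of \eqref{eq:rate} outside that image need not describe the population. We prove no rate of attraction and do not construct an inertial manifold.

Three extensions remain open. A rate-dependent noise intensity and a fixed transmission delay, both allowed in \cite{FVM}, change the leading behaviour at high frequency, so that the linear equation of Lemma~\ref{lem:cohom} no longer gives the phase. With several populations receiving different inputs, each one calls for its own weight $\Phi$. We do not know whether a Lipschitz reduction survives in these cases.

\appendix

\section{Holomorphic functions on a strip}\label{app:strip}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
Let $\Pi_k$, $k\in\mathbb Z$, project onto the frequencies in $[k,k+1)$. The function $\Pi_lu$ is entire, and its $L^2$ norm on the line $\im z=y$ is at most $e^{|y|-ly}\|\Pi_lu\|$. For $|y|<3a$ the same bound holds for $h\Pi_lu$. By the Paley-Wiener theorem, the Fourier transform of $h\Pi_lu$ on that line is $e^{-y\omega}\widehat{h\Pi_lu}$. Choosing $y=\pm5a/2$ gives
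\[
\|\Pi_kh\Pi_l\|\le Ce^{-5a|k-l|/2}.
\]
On each unit interval $\beta\asymp\beta(k)$, and $\beta(k)\le e^{2a|k-l|}\beta(l)$. The first claim follows from Young's inequality on $\mathbb Z$.

Let $\vartheta$ be the symbol of $\Theta$. Then $\Theta$ differs from $\sum_k\vartheta(k)\Pi_k$ by an operator of norm at most one. The commutator of this sum with $h$ is $\sum_{k,l}(\vartheta(k)-\vartheta(l))\Pi_kh\Pi_l$, which is bounded by the same inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cohom}]
Let $\chi$ be smooth, equal to $1$ for $|\omega|\le1/\tau$, and supported in $|\omega|\le2/\tau$. Split $r=r_0+r_++r_-$ by the multipliers $\chi$ and $(1-\chi)1_{\pm\omega>0}$.

The symbol $i\omega\chi(\omega)/(1-e^{-i\zeta\omega})$ is smooth and compactly supported, uniformly for large $K$. Applied to $r$, it gives an entire function that is $O(1)$ on $S_b$. Let $\phi^{\rm s}$ be its primitive vanishing at $0$. Then $\phi^{\rm s}(z)-\phi^{\rm s}(z-\zeta)=r_0(z)$.

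Fix $b'<b_1<b_2<b$. For $y>-b_2$, the function $r_+(\cdot+iy)$ is the convolution of $r(\cdot-ib_2)$ with the kernel whose symbol is $(1-\chi)1_{\omega>0}\,e^{-(y+b_2)\omega}$. The $L^1$ norm of a kernel is at most a constant times the $W^{1,2}$ norm of its symbol. Hence $r_+$ is holomorphic for $\im z>-b_1$ and satisfies $|r_+(z)|\le Ce^{-\im z/(2\tau)}$ there. In the same way $|r_-(z)|\le Ce^{\im z/(2\tau)}$ for $\im z<b_1$. Define
\[
\phi^{\rm f}(z)=\sum_{l\ge0}r_+(z-l\zeta)-\sum_{l\ge1}r_-(z+l\zeta).
\]
Since $-\im\zeta\asymp K^{-1}$, both series converge geometrically and are $O(K)$ on $S_{b_1}$. Cauchy's estimate gives the same bound for the derivative on $S_{b'}$. The sums telescope, so $\phi^{\rm f}(z)-\phi^{\rm f}(z-\zeta)=r_+(z)+r_-(z)$.
\end{proof}

\section{The spectral amplitudes determine the state}\label{app:total}

\begin{proof}[Proof of Lemma \ref{lem:total}]
The domain of $\cT$ embeds compactly in $L^1\times L^1$, so $\cT$ has compact resolvent. By assumption all Riesz projections of $(p,p^r)$ vanish. Hence $(s-\cT)^{-1}(p,p^r)$ is entire, with values in the domain of $\cT$.

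Let $\widehat\nu(s)$ be the value of its refractory component at $0$. The value at $\tau$ is $e^{-s\tau}\widehat\nu(s)+I(s)$, where
\[
I(s)=\int_0^\tau e^{-s(\tau-r)}p^r(r)\,dr .
\]
Let $\psi(v,s)$ solve $\psi''+(A+\mu_*)\psi'=s\psi$ with $\psi(0)=1$ and $\psi'(0)=0$. Pairing the resolvent equation with $\psi$ gives
\begin{equation}\label{eq:resolvent}
\big[\psi(\theta,s)-e^{-s\tau}\psi(H,s)\big]\,\widehat\nu(s)=\int_0^\theta\psi(v,s)p(v)\,dv+\psi(H,s)I(s).
\end{equation}
The bracket is the characteristic function of \cite{FVM}. By the classical Sturm-Liouville estimates, $\psi$ is entire in $s$ with $|\psi(v,s)|\le Ce^{v\re\sqrt s}$. On every ray other than the negative axis, $|\psi(v,s)|\asymp e^{v\re\sqrt s}$ for $v=H,\theta$ and large $|s|$.

It follows from \eqref{eq:resolvent} and dominated convergence that $\widehat\nu\to0$ along the rays $\arg s=0,\pm3\pi/4$. As an entire quotient of entire functions of order at most one, $\widehat\nu$ has order at most one. The three sectors have opening less than $\pi$, so the Phragm\'en-Lindel\"of and Liouville theorems give $\widehat\nu\equiv0$.

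Now \eqref{eq:resolvent} shows that $I$ has order at most $\frac12$. It is bounded on the imaginary axis, hence constant, and the constant is zero by the Riemann-Lebesgue lemma. Thus $p^r=0$, and $\int\psi(v,s)p(v)\,dv=0$ for all $s$. The functions $\psi(\cdot,s)$ include all eigenfunctions of a regular Sturm-Liouville problem with Neumann conditions. Their span is dense in $C[0,\theta]$, so $p=0$.
\end{proof}

\end{document}
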